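\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Convergence Proof for Stochastic Optimization of\\ NDCG Surrogates via a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NDCG is a standard measure of ranking quality. Qiu et al.\ (2022) optimize smooth surrogates of NDCG and top-$K$ NDCG with two stochastic algorithms, SONG and K-SONG, and prove an iteration complexity of $O(\epsilon^{-4})$. Their proof derives an error recursion for each of four estimators and then combines the recursions. We give a simpler proof. Taken together, the estimators perform a randomized averaged iteration of one map, which is a $\frac12$-contraction after rescaling. The theorem then follows by adding two one-step inequalities whose error terms cancel. We recover both conclusions of the original theorem, its whole range of step sizes, and its speed-up in both batch sizes.
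\end{abstract}

\section{Introduction}

A ranking model for search or recommendation is commonly judged by its Normalized Discounted Cumulative Gain. If item $k$ has relevance $y_k$ and receives rank $r(k)$ for a query $q$, this score is
\[
\mathrm{NDCG}_q=\frac1{Z_q}\sum_k\frac{2^{y_k}-1}{\log_2(1+r(k))},
\]
where $Z_q$ makes the best ranking score one. Top-$K$ NDCG counts only the first $K$ positions.

Even after smoothing, these objectives have no obvious unbiased mini-batch gradient. They depend nonlinearly on a rank, which is a sum over all items, and the top-$K$ threshold is itself the solution of an optimization problem. The K-SONG algorithm of \citet{qiu22} therefore keeps four running estimators: for the ranks, the thresholds, the lower-level Hessians, and the gradient. The main theorem of that paper (Theorem~2, stated formally as Theorem~3) says that K-SONG reaches an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations.

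The difficulty in proving it is circular. The estimators are accurate only if the model moves slowly, and the model descends only if the estimators are accurate. The original proof uses six lemmas, three of which bound tracking errors by three different calculations, and it derives a fourth recursion for the momentum. The recursions are summed over time, substituted into one another, and absorbed into a descent inequality.

In this paper we avoid bounding the accumulated error of any estimator. The dependence among the estimators is triangular: the Hessians read the thresholds, and the momentum reads the other three. A fixed rescaling therefore makes their joint update an averaged step of one contraction. Our contributions are the following.
\begin{itemize}
\item We treat all four estimators in one inequality, obtained from convexity of the squared norm (Lemma~\ref{lem:est}). Once each error is weighted by the inverse of its update rate, the step sizes and sampling probabilities disappear from the coupling.
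\item We analyze the model update at the \emph{new} iterate (Lemma~\ref{lem:model}). The error it creates is then exactly the error that the next estimator update removes, and one telescoping sum gives both conclusions of the theorem.
\item The proof applies unchanged when the pairs of a query share one threshold, as in Algorithm~2 of \citet{qiu22}. Their formal analysis gives each pair a separately updated threshold.
\end{itemize}
The complete argument is in Appendix~\ref{app} and uses no earlier convergence result. The variance-reduced method in the last appendix of \citet{qiu22} is a different algorithm, and we do not treat it.

\section{Related Work}

{\bf NDCG Optimization.} The surrogates, the algorithms, the assumptions and the rates discussed here are due to \citet{qiu22}; see also the journal version \citep{qiu25}. Our contribution is the proof.

{\bf Stochastic Compositional Optimization.} \citet{wang22} prove the same complexity when there is no lower-level problem, using separate recursions for the inner values and the momentum. Potentials that add tracking errors to the objective are well established, for example in \citet{ghadimi20}. The descent inequality that retains the squared length of the step is also standard \citep{li21}. We use both devices, and write the second at the new iterate.

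{\bf Stochastic Bilevel Optimization.} The implicit gradient formula appears in \citet{ghadimi18}. The analysis closest to that of K-SONG is by \citet{hu22}, who treat multi-block min-max problems with three cumulative tracking lemmas. \citet{chen24} analyze a moving-average bilevel method through a merit function together with cumulative bounds on the tracking errors. \citet{shen22} and \citet{huang24} treat general chains of coupled sequences, and the latter include momentum among them. They bound the sequences level by level, and state their rates without the dependence on block sampling that is needed here.

{\bf Randomized Fixed-Point Iterations.} Weighting each block by the inverse of its sampling probability is an idea from randomized coordinate methods \citep{iutzeler13,combettes15}, and \citet{salzo19} include the step size in the weight. Lemma~\ref{lem:est} is a noisy, averaged form of the calculation in Theorem~2 of \citet{iutzeler13}. Contractive formulations of a lower-level or fast iteration are used by \citet{grazzi22} and \citet{chandak25}, and shrinking a strictly triangular map by diagonal scaling is classical. What we add is the observation that the entire estimator state of K-SONG fits into one such calculation, together with the cancellation against the model update.

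\section{Preliminaries}

We number the relevant query-item pairs $i=1,\dots,n$. Let pair $i$ consist of a query $q$ and an item $\x$ with relevance $y_i$. Let $\cS_q$ be the item set of $q$, and let $h_q(\cdot;\w)$ be the score of a model with parameters $\w\in\R^d$. For a smooth surrogate $\ell$ of the step function, the normalized rank and the negative discounted gain are
\[
g_i(\w)=\frac1{|\cS_q|}\sum_{\x'\in\cS_q}\ell\big(h_q(\x';\w)-h_q(\x;\w)\big),
\qquad
f_i(u)=\frac{1-2^{y_i}}{Z_q\log_2(1+|\cS_q|u)}.
\]
The proofs use only the regularity conditions of Assumption~\ref{ass}, not these formulas.

Iteration $t$ draws a uniformly random set $\B_t$ of $B_1$ pairs, independently of the past, and then draws batches of $B_2$ items. A hat marks an estimate computed from an item batch. Norms are Euclidean (Frobenius for matrices), and the variance of a random vector $X$ is $\E\|X-\E X\|^2$. The index $\tau$ is uniform on $\{0,\dots,T\}$ and independent of the run.

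In Theorems~\ref{thm:song} and~\ref{thm:ksong}, the batch estimates have variance at most $\sigma^2=\sigma_0^2/B_2$. The symbols $O$ and $\Theta$ hide $\sigma_0$, the regularity constants, $\|\m_0\|$, and the average initial squared error per pair.

\section{Optimizing a Smooth NDCG Surrogate}

SONG minimizes $F(\w)=\frac1n\sum_if_i(g_i(\w))$. For $i\in\B_t$ it sets $u_i^{t+1}=(1-\gamma_0)u_i^t+\gamma_0\hat g_i(\w_t)$, and it leaves the other $u_i$ unchanged. It then takes a step with momentum parameter $\beta_1=1-\gamma_1$:
\[
\m_{t+1}=(1-\gamma_1)\m_t+\frac{\gamma_1}{B_1}\sum_{i\in\B_t}\widehat\nabla g_i(\w_t)\nabla f_i(u_i^t),
\qquad \w_{t+1}=\w_t-\eta_1\m_{t+1}.
\]

\begin{thm}\label{thm:song}
Let $f_i$, $g_i$ and the estimates of $g_i,\nabla g_i$ satisfy Assumption~\ref{ass}, and let $\epsilon\le1$. For fixed $n$ and any batch sizes, suitable $\gamma_0,\gamma_1,\eta_1=\Theta(\epsilon^2)$ give $\E\|\nabla F(\w_\tau)\|^2\le\epsilon^2$ after $T=O(\epsilon^{-4})$ iterations of SONG.
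\end{thm}

{\bf Remark:} This is Theorem~1 of \citet{qiu22}. As in that paper, it is a special case of the top-$K$ result.

\section{Optimizing a Smooth Top-$K$ NDCG Surrogate}

For top-$K$ NDCG, each term is multiplied by a smooth selector $\psi_i(\w,\lambda)$, which compares the score of the item with a threshold $\lambda$. The threshold minimizes a strongly convex function $L_i$ determined by the query. The problem is
\begin{equation}\label{eq:problem}
\min_\w F(\w)=\frac1n\sum_{i=1}^n\psi_i(\w,\lambda_i^*(\w))\,f_i(g_i(\w)),
\qquad \lambda_i^*(\w)=\arg\min_\lambda L_i(\w,\lambda).
\end{equation}
Write $H_i=\nabla^2_{\lambda\lambda}L_i$ and $J_i=\nabla^2_{\w\lambda}L_i$, and define
\begin{equation}\label{eq:G}
G_i(\w,\lambda,u,s)=\big[\nabla_\w\psi_i-J_i\,s^{-1}\nabla_\lambda\psi_i\big]f_i(u)+\psi_i\,\nabla g_i(\w)\nabla f_i(u),
\end{equation}
where $\psi_i$, its gradients and $J_i$ are evaluated at $(\w,\lambda)$. Let $\widehat G_i$ be the same expression with $\widehat J_i$ and $\widehat\nabla g_i$ in place of $J_i$ and $\nabla g_i$.

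\begin{algorithm}[h]
\caption{K-SONG \citep{qiu22}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\w_0,\m_0,\lambda^0,u^0,s^0$ and $\gamma_0,\gamma_0',\gamma_1,\eta_0,\eta_1$
\FOR{$t=0,1,2,\dots$}
\STATE Draw $\B_t$ and the item batches. Entries not assigned below keep their values.
\STATE $u_i^{t+1}=(1-\gamma_0)u_i^t+\gamma_0\hat g_i(\w_t)$ for $i\in\B_t$
\STATE $\lambda_i^{t+1}=\lambda_i^t-\eta_0\widehat\nabla_\lambda L_i(\w_t,\lambda_i^t)$ for $i\in\cR_t$
\STATE $s_i^{t+1}=(1-\gamma_0')s_i^t+\gamma_0'\widehat H_i(\w_t,\lambda_i^t)$ for $i\in\cR_t$
\STATE $\m_{t+1}=(1-\gamma_1)\m_t+\gamma_1G^t$, where $G^t=\frac1{B_1}\sum_{i\in\B_t}\widehat G_i(\w_t,\lambda_i^t,u_i^t,s_i^t)$
\STATE $\w_{t+1}=\w_t-\eta_1\m_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, the set $\cR_t\supseteq\B_t$ is a fixed function of $\B_t$. The choice $\cR_t=\B_t$ is the version analyzed in the appendix of \citet{qiu22}. For the version in their main text, let $\cR_t$ contain every pair whose query occurs in $\B_t$, and use one item batch and one initial value of $(\lambda,s)$ per query. The pairs of a query then carry identical copies of $(\lambda_i,s_i)$, of which only one needs to be stored.

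\begin{thm}\label{thm:ksong}
Let Assumption~\ref{ass} hold and let $B_2\epsilon^2\le1$. For suitable
\[
\gamma_0,\gamma_0',\eta_0=\Theta(B_2\epsilon^2),\qquad
\gamma_1=\Theta(\min\{B_1,B_2\}\epsilon^2),\qquad
\eta_1=\Theta\Big(\min\Big\{\frac{B_1B_2}{n},B_1,B_2\Big\}\epsilon^2\Big),
\]
the iterates of Algorithm~\ref{alg} satisfy $\E\|\nabla F(\w_\tau)\|^2\le\epsilon^2$ with
\[
T=O\Big(\max\Big\{\frac{n}{B_1B_2\epsilon^4},\frac1{\min\{B_1,B_2\}\epsilon^4}\Big\}\Big).
\]
\end{thm}

{\bf Remark:} This is Theorem~2 of \citet{qiu22}. A bound on $B_2\epsilon^2$ is implicit there, since $\gamma_0$ is an averaging weight. For larger batches the statement holds with $\epsilon^{-2}$ in place of $B_2$. The formal version, Theorem~\ref{thm:formal} below, places no restriction on the batch sizes.

\section{Conclusion}

The four estimators of K-SONG follow the fixed point of one contraction, and $\nabla F$ is a coordinate of that fixed point. This reduces the convergence analysis to one inequality for the estimators and one for the model. The reduction loses nothing in the assumptions, the admissible parameters or the rate.

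\appendix
\section{Convergence Analysis}\label{app}

\subsection{Analysis of SONG}

Take $\psi_i\equiv1$ and $L_i=\lambda^2/2$ with exact derivatives, and start from $\lambda_i^0=0$, $s_i^0=1$. Algorithm~\ref{alg} then produces the iterates of SONG. The variance bound for $B_2=1$ is valid for every batch size, so Theorem~\ref{thm:song} follows from Theorem~\ref{thm:ksong}.

\subsection{Analysis of K-SONG}

We work under the hypotheses of \citet{qiu22}. The variables $\lambda_i$ and $u_i$ may be vectors.

\begin{ass}\label{ass}
The following hold for every $i$, with constants independent of $i$.
\begin{itemize}
\item $\psi_i,f_i,g_i,\lambda_i^*$ are Lipschitz with constants $C_\psi,C_f,C_g,C_\lambda$. The gradients of $\psi_i,f_i,g_i$ are Lipschitz, $|\psi_i|\le B_\psi$, and $|f_i|\le B_f$.
\item $L_i$ is $L_L$-smooth and is $\mu_L$-strongly convex in $\lambda$. The map $J_i$ is bounded and Lipschitz, and $H_i$ is $L_H$-Lipschitz.
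\item Given the past and $\B_t$, the estimates $\hat g_i,\widehat\nabla g_i,\widehat\nabla_\lambda L_i,\widehat H_i,\widehat J_i$ are unbiased with variance at most $\sigma^2$. Moreover $\widehat H_i\succeq\gamma I$ for some $\gamma>0$.
\end{itemize}
\end{ass}

The estimates need not be independent of one another. We take $\gamma_0,\gamma_0',\gamma_1\in(0,1]$ and $s_i^0\succeq\gamma I$, as the original proof also requires. Then $s_i^t\succeq\gamma I$ for all $t$, because $s_i^t$ is a convex combination of such matrices. For the same reason, the conditions on $f_i$ are needed only on a convex set containing $u_i^0$ and the values of $g_i$ and $\hat g_i$.

\textbf{Notations:} Let $\Delta_F\ge F(\w_0)-\inf F$ and $\delta_m=\E\|\m_1-\nabla F(\w_0)\|^2$. The other initial errors are
\[
\delta_\lambda=\sum_i\|\lambda_i^0-\lambda_i^*(\w_0)\|^2,\qquad
\delta_u=\sum_i\|u_i^0-g_i(\w_0)\|^2,\qquad
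\delta_s=\sum_i\|s_i^0-H_i(\w_0,\lambda_i^*(\w_0))\|^2 .
\]
Let $L_F,C_5,\dots,C_9$ be any positive constants for which Lemma~\ref{lem:contr} below holds; we keep the names used by \citet{qiu22}. Put $v=C_8/B_1+C_9\sigma^2$ and $C_s=L_H(1+C_\lambda^2)^{1/2}$. The noise level, the speed of the model relative to the estimators, and the initial error are measured by
\begin{align*}
\nu&=\gamma_1v+\sigma^2\Big(\frac{C_5\eta_0}{\mu_L}+C_6\gamma_0+C_7\gamma_0'\Big),\\
\theta^2&=\frac{\eta_1^2L_F^2}{\gamma_1^2}+\frac{\eta_1^2n^2}{B_1^2}\Big(\frac{C_5C_\lambda^2}{\mu_L^2\eta_0^2}+\frac{C_6C_g^2}{\gamma_0^2}+\frac{C_7C_s^2}{\gamma_0'^2}\Big),\\
D&=\frac{3\Delta_F}{2\eta_1}+\frac{\delta_m}{\gamma_1}+\frac1{B_1}\Big(\frac{C_5\delta_\lambda}{\mu_L\eta_0}+\frac{C_6\delta_u}{\gamma_0}+\frac{C_7\delta_s}{\gamma_0'}\Big).
\end{align*}

\begin{thm}\label{thm:formal}
Let Assumption~\ref{ass} hold and let $\eta_0\le1/L_L$. If $\nu\le\epsilon^2/8$, $\theta\le3/16$ and $T\ge5D/\epsilon^2$, then Algorithm~\ref{alg} satisfies
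\[
\E\|\nabla F(\w_\tau)\|^2\le\epsilon^2,\qquad \E\|\nabla F(\w_\tau)-\m_{\tau+1}\|^2<2\epsilon^2 .
\]
\end{thm}

{\bf Remark:} This contains Theorem~3 of \citet{qiu22}, including its numerical factors. That theorem defines $C_5,\dots,C_9$ in its proof, through bias and variance bounds that imply Lemma~\ref{lem:contr}(b,c). Its hypotheses include $\eta_0\le\mu_L/L_L^2\le1/L_L$ and
\begin{gather*}
\gamma_1\le\frac{\epsilon^2}{12v},\qquad \eta_0\le\frac{\mu_L\epsilon^2}{48C_5\sigma^2},\qquad \gamma_0\le\frac{\epsilon^2}{96C_6\sigma^2},\qquad \gamma_0'\le\frac{\epsilon^2}{96C_7\sigma^2},\\
\eta_1^2\le\min\Big\{\frac{\gamma_1^2}{64L_F^2},\frac{B_1^2\mu_L^2\eta_0^2}{128n^2C_5C_\lambda^2},\frac{B_1^2\gamma_0^2}{128n^2C_6C_g^2},\frac{B_1^2\gamma_0'^2}{512n^2C_7C_s^2}\Big\},\\
T\epsilon^2\ge\max\Big\{\frac{30\Delta_F}{\eta_1},\frac{15\delta_m}{\gamma_1},\frac{30C_5\delta_\lambda}{B_1\mu_L\eta_0},\frac{30C_6\delta_u}{B_1\gamma_0},\frac{60C_7\delta_s}{B_1\gamma_0'}\Big\}.
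\end{gather*}
These three lines bound $\nu$, $\theta^2$ and $D$ term by term:
\begin{gather*}
\nu/\epsilon^2\le\tfrac1{12}+\tfrac1{48}+\tfrac1{96}+\tfrac1{96}=\tfrac18,\qquad
\theta^2\le\tfrac1{64}+\tfrac1{128}+\tfrac1{128}+\tfrac1{512}<\big(\tfrac3{16}\big)^2,\\
D/(T\epsilon^2)\le\tfrac1{20}+\tfrac1{15}+\tfrac1{30}+\tfrac1{30}+\tfrac1{60}=\tfrac15 .
\end{gather*}

\begin{proof}[Proof of Theorem~\ref{thm:ksong}]
Set $\gamma_0=\gamma_0'=\eta_0=cB_2\epsilon^2$ and $\gamma_1=c\min\{B_1,B_2\}\epsilon^2$. Since $\sigma^2=\sigma_0^2/B_2$, a small constant $c\le\min\{1,1/L_L\}$ gives $\nu\le\epsilon^2/8$. With $\rho=\max\{1/\gamma_1,\,n/(B_1\gamma_0)\}$ we have $\theta=O(\eta_1\rho)$, so $\eta_1=c'/\rho$ gives $\theta\le3/16$ for a small constant $c'$. Then $D=O(\rho)$, and Theorem~\ref{thm:formal} applies with $T=O(\rho/\epsilon^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formal}}

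Collect the estimators into one vector $z=(\m,(\lambda_i,u_i,s_i)_{i\le n})$ with $3n+1$ blocks $z_j$, where always $s_i\succeq\gamma I$. The table gives, for each block, the value $z_j^*(\w)$ that it estimates, the point $\cT_j(\w,z)$ towards which its update pulls it, and four constants.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccccccc}
\toprule
$z_j$ & $z_j^*(\w)$ & $\cT_j(\w,z)$ & weight $c_j$ & rate $\alpha_j$ & noise $\sigma_j^2$ & $\kappa_j$\\
\midrule
$\m$ & $\nabla F(\w)$ & $\frac1n\sum_iG_i(\w,\lambda_i,u_i,s_i)$ & $1$ & $\gamma_1$ & $v$ & $L_F$\\
$\lambda_i$ & $\lambda_i^*(\w)$ & $\lambda_i^*(\w)$ & $C_5/n$ & $\mu_L\eta_0$ & $\sigma^2/\mu_L^2$ & $C_\lambda$\\
$u_i$ & $g_i(\w)$ & $g_i(\w)$ & $C_6/n$ & $\gamma_0$ & $\sigma^2$ & $C_g$\\
$s_i$ & $H_i(\w,\lambda_i^*(\w))$ & $H_i(\w,\lambda_i)$ & $C_7/n$ & $\gamma_0'$ & $\sigma^2$ & $C_s$\\
\bottomrule
\end{tabular}
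\end{center}

Here $\kappa_j$ is a Lipschitz constant of $z_j^*$. Let $p_j$ be the probability that block $j$ is updated in an iteration. It is $1$ for $\m$ and at least $B_1/n$ for the other blocks, so
\begin{equation}\label{eq:sums}
\sum_jc_j\alpha_j\sigma_j^2=\nu,\qquad \sum_jc_j\Big(\frac{\eta_1\kappa_j}{p_j\alpha_j}\Big)^2\le\theta^2 .
\end{equation}
We use the norm $\|z\|_c^2=\sum_jc_j\|z_j\|^2$ and the nonnegative potential
\[
\Phi(\w,z)=\frac{F(\w)-\inf F}{\eta_1}+\sum_j\frac{c_j}{p_j\alpha_j}\|z_j-z_j^*(\w)\|^2 .
\]
Write $\E_t$ for expectation given the history before iteration $t$. The first lemma supplies the contraction. The other two describe how $\Phi$ changes when $z$ moves and when $\w$ moves.

\begin{lemma}\label{lem:contr}
There are positive constants $L_F,C_5,\dots,C_9$, depending only on the constants of Assumption~\ref{ass} other than $\sigma$, such that
\begin{itemize}
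\item[(a)] $\nabla F$ is $L_F$-Lipschitz;
\item[(b)] $\|\cT(\w,z)-z^*(\w)\|_c\le\frac12\|z-z^*(\w)\|_c$ for all $\w$ and $z$;
\item[(c)] under $\E_t$, the vector $G^t$ has mean $\frac1n\sum_iG_i(\w_t,\lambda_i^t,u_i^t,s_i^t)$ and variance at most $v$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:est}
If $\eta_0\le1/L_L$, then
\[
\E_t\Phi(\w_t,z^{t+1})\le\Phi(\w_t,z^t)-\tfrac34\|z^t-z^*(\w_t)\|_c^2+\nu .
\]
\end{lemma}

\begin{lemma}\label{lem:model}
Let $\theta\le3/16$, let $\m$ be the momentum block of $z$, and let $\w^+=\w-\eta_1\m$. Then
\[
\Phi(\w^+,z)\le\Phi(\w,z)+\tfrac34\|z-z^*(\w^+)\|_c^2-\tfrac12\|\nabla F(\w^+)\|^2-\tfrac14\|\m\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
All iterates have finite second moments, by induction on $t$. Let $\Phi_t=\E\Phi(\w_t,z^{t+1})$. Add Lemma~\ref{lem:model} at $(\w_t,z^{t+1})$ to Lemma~\ref{lem:est} at iteration $t+1$. The terms $\pm\frac34\|z^{t+1}-z^*(\w_{t+1})\|_c^2$ cancel, leaving
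\begin{equation}\label{eq:step}
\E\Big[\tfrac12\|\nabla F(\w_{t+1})\|^2+\tfrac14\|\m_{t+1}\|^2\Big]\le\Phi_t-\Phi_{t+1}+\nu .
\end{equation}

Next consider the initial terms. A gradient step of size $1/L_F$ lowers $F$ by at least $\|\nabla F\|^2/(2L_F)$, and $\eta_1L_F\le\theta$. Hence $\frac12\|\nabla F(\w_0)\|^2\le L_F\Delta_F\le\Delta_F/(2\eta_1)$. The momentum term of $\Phi_0$ equals $\delta_m/\gamma_1$. Its other terms do not depend on $\m_0$, so we may bound them by Lemma~\ref{lem:est} at $t=0$ with $\m_0$ replaced by $\nabla F(\w_0)$. Together these facts give $\frac12\|\nabla F(\w_0)\|^2+\Phi_0\le D+\nu$.

Summing \eqref{eq:step} over $t=0,\dots,T$ now yields
\[
\E\Big[\tfrac12\|\nabla F(\w_\tau)\|^2+\tfrac14\|\m_{\tau+1}\|^2\Big]
\le\frac{D+(T+2)\nu}{T+1}
\le\frac{T/5+(T+2)/8}{T+1}\,\epsilon^2<\frac{\epsilon^2}{3}.
\]
This proves the first conclusion. The second follows from $\|a-b\|^2\le6\big(\frac12\|a\|^2+\frac14\|b\|^2\big)$.
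\end{proof}

\subsection{Proofs of Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:contr}}
\begin{proof}
Every factor in \eqref{eq:G} is bounded and Lipschitz. For $s^{-1}$ this follows from $s\succeq\gamma I$ and $s^{-1}-\tilde s^{-1}=s^{-1}(\tilde s-s)\tilde s^{-1}$. For the other factors it follows from Assumption~\ref{ass}, since a Lipschitz function has a bounded gradient. Sums and products of bounded Lipschitz functions are bounded and Lipschitz. So there are $M,L_G>0$ such that each $G_i$ is bounded by $M$ and is $L_G$-Lipschitz in $(\w,\lambda,u,s)$.

(a) The implicit function theorem, applied to $\nabla_\lambda L_i(\w,\lambda_i^*(\w))=0$, gives $\nabla\lambda_i^*=-J_iH_i^{-1}$. Note that $H_i=\E\widehat H_i\succeq\gamma I$. By the chain rule,
\begin{equation}\label{eq:grad}
\nabla F(\w)=\frac1n\sum_iG_i\big(\w,\lambda_i^*(\w),g_i(\w),H_i(\w,\lambda_i^*(\w))\big),
\end{equation}
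which is an average of compositions of Lipschitz maps.

(b) Let $\Delta\lambda_i,\Delta u_i,\Delta s_i$ denote the corresponding blocks of $z-z^*(\w)$. The vectors $\cT(\w,z)$ and $z^*(\w)$ differ only in the blocks $\m$ and $s_i$. By \eqref{eq:grad} and convexity of the squared norm,
\[
\|\cT(\w,z)-z^*(\w)\|_c^2\le\frac1n\sum_i\Big[L_G^2\big(\|\Delta\lambda_i\|^2+\|\Delta u_i\|^2+\|\Delta s_i\|^2\big)+C_7L_H^2\|\Delta\lambda_i\|^2\Big].
\]
It suffices to take $C_6=C_7=4L_G^2$ and $C_5=4L_G^2+4C_7L_H^2$.

(c) Given $\B_t$, the mean of $G^t$ is $\frac1{B_1}\sum_{i\in\B_t}G_i$. This sample average has mean $\frac1n\sum_iG_i$ and variance at most $M^2/B_1$. Moreover,
\[
\|\widehat G_i-G_i\|\le\frac{C_\psi B_f}{\gamma}\|\widehat J_i-J_i\|+B_\psi C_f\|\widehat\nabla g_i-\nabla g_i\| .
\]
Put $C_9=(C_\psi B_f/\gamma+B_\psi C_f)^2$. Given $\B_t$, each $\widehat G_i-G_i$ has second moment at most $C_9\sigma^2$, and by convexity so does their average. The law of total variance gives (c) with $C_8=M^2$.
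\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:est}}
\begin{proof}
Condition on the history and put
\[
e=z^t-z^*(\w_t),\qquad e^+=z^{t+1}-z^*(\w_t),\qquad b=\cT(\w_t,z^t)-z^*(\w_t).
\]
Given that block $j$ is updated, $e_j^+$ has variance at most $\alpha_j^2\sigma_j^2$, by Assumption~\ref{ass} and Lemma~\ref{lem:contr}(c). For the blocks $\m,u_i,s_i$, its mean is $(1-\alpha_j)e_j+\alpha_jb_j$. For $\lambda_i$, its mean is $(I-\eta_0\bar H)e_j$, where $\bar H$ is the average of $H_i(\w_t,\cdot)$ over the segment from $\lambda_i^*(\w_t)$ to $\lambda_i^t$; here $0\preceq I-\eta_0\bar H\preceq(1-\alpha_j)I$. In both cases the squared norm of the mean is at most $(1-\alpha_j)\|e_j\|^2+\alpha_j\|b_j\|^2$.

The block is updated with probability $p_j$, and otherwise $e_j^+=e_j$. Therefore
\[
\frac{\E_t\|e_j^+\|^2-\|e_j\|^2}{p_j\alpha_j}\le\|b_j\|^2-\|e_j\|^2+\alpha_j\sigma_j^2 .
\]
Multiply by $c_j$ and sum over $j$. The left side becomes the expected change in $\Phi$. By \eqref{eq:sums} and Lemma~\ref{lem:contr}(b), the right side becomes $\|b\|_c^2-\|e\|_c^2+\nu\le-\frac34\|e\|_c^2+\nu$.
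\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:model}}
\begin{proof}
Put $e=z-z^*(\w^+)$ and $d=z^*(\w^+)-z^*(\w)$, so that $z-z^*(\w)=e+d$ and $\|d_j\|\le\eta_1\kappa_j\|\m\|$. For each block,
\[
\frac{\|e_j\|^2-\|e_j+d_j\|^2}{p_j\alpha_j}\le\frac{2\|e_j\|\,\|d_j\|}{p_j\alpha_j}
\le\frac14\|e_j\|^2+4\Big(\frac{\eta_1\kappa_j}{p_j\alpha_j}\Big)^2\|\m\|^2 .
\]
By \eqref{eq:sums}, the sum in $\Phi$ thus grows by at most $\frac14\|e\|_c^2+4\theta^2\|\m\|^2$. For the objective, expand $F$ around $\w^+$ and use $\eta_1L_F\le\theta$:
\[
\frac{F(\w^+)-F(\w)}{\eta_1}\le-\langle\nabla F(\w^+),\m\rangle+\frac\theta2\|\m\|^2
=\frac12\|\m-\nabla F(\w^+)\|^2-\frac12\|\nabla F(\w^+)\|^2-\frac{1-\theta}2\|\m\|^2 .
\]
The vector $\m-\nabla F(\w^+)$ is the momentum block of $e$, so its norm is at most $\|e\|_c$. Adding the two bounds proves the lemma, because $4\theta^2+\theta/2\le15/64<1/4$.
\end{proof}

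\end{document}
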